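# Convergence of $L^1$ penalized dose objectives via the parallelogram law

Claude

*Autonomous unpublished manuscript*

**Abstract.** This note deals with optimal control problems from radiotherapy planning in which the violation of possibly incompatible dose bounds is penalized in $L^1$. A theorem of Barnard and Clason states that, as the penalty parameter grows, a subsequence of the optimal controls converges strongly to a control of least violation. We derive it from one estimate: after the least violation has been subtracted from the penalty, the squared distance between two optimal controls is at most four times the difference of the optimal values. The proof requires neither optimality conditions nor weak convergence. It also yields convergence of the whole family and removes the compactness assumption on the state equation.

## 1 Introduction

We study the limit of large penalty parameters in linear control problems where the time integral of the state should be at least $U$ on a target region and at most $L$ on a risk region, with $0<L<U$. In radiotherapy, this integral is the dose, and the two regions are a tumor and the adjacent healthy tissue.

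To be precise, let $\Omega\subset\mathbb R^n$ and $Q:=(0,T)\times\Omega$. Let $\omega_T,\omega_R\subset\Omega$ be disjoint bounded open sets, and write $C_\omega y:=\int_0^T y(t,\cdot)|_\omega\,dt$. For a control region $\omega_C\subset\Omega$, put $V:=L^2(0,T;L^2(\omega_C))$ and assume that

$$
V_{\rm ad}:=\{u\in V: U_{\min}\le u\le U_{\max}\text{ a.e.}\}
$$

is nonempty. The state equation enters through its solution operator $S:V\to L^2(Q)$, which is assumed to be affine and continuous. For fixed $z\in L^2(Q)$, $\alpha\ge0$, and $c>0$, the problem introduced in [2] with penalty parameter $\beta>0$ reads

$$
\min_{u\in V_{\rm ad}} J(u)+\beta G(u), \tag{1.1}
$$

where

$$
\begin{aligned}
J(u)&:=\frac12\|u\|_V^2+\frac\alpha2\|Su-z\|_{L^2(Q)}^2,\\
G(u)&:=\|(C_{\omega_T}Su-U)^-\|_{L^1(\omega_T)}+c\,\|(C_{\omega_R}Su-L)^+\|_{L^1(\omega_R)},
\end{aligned}
$$

and $s^+:=\max\{s,0\}$, $s^-:=\min\{s,0\}$.

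Imposing the dose bounds exactly would lead to the state-constrained problem

$$
\min_{u\in V_{\rm ad}}J(u)\quad\text{s.t.}\quad C_{\omega_T}Su\ge U\text{ a.e. in }\omega_T,\qquad C_{\omega_R}Su\le L\text{ a.e. in }\omega_R, \tag{1.2}
$$

which typically has no feasible point when the two regions touch. The appropriate limit of (1.1) is therefore the problem of least violation,

$$
\min_{u\in V_{\rm ad}}G(u). \tag{1.3}
$$

The main convergence theorem of Barnard and Clason [2, Thm. 2.3] asserts the following. *If $V_{\rm ad}$ is bounded and $S$ is completely continuous, then the solutions $u_\beta$ of (1.1) converge strongly in $V$ to a solution of (1.3) along some sequence $\beta\to\infty$.*

Our aim is a simpler proof of this theorem. Replacing $G$ by $G-\inf_{V_{\rm ad}}G$ does not change $u_\beta$, but it makes the optimal values bounded while keeping them nondecreasing in $\beta$. These values therefore converge, and the parallelogram law transfers their convergence to the controls.

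The ingredients come from earlier work. Monotonicity of the optimal values is a basic fact about exterior penalty methods [6]. Division by $\beta$ turns (1.1) into a Tikhonov regularization of (1.3); for the resulting selection principle and the device of subtracting the infimum, see Attouch [1]. Strong convergence of Tikhonov regularizations is usually shown by weak compactness, as in Browder [4] or, recently, [9, Lem. 2.1]. Closest to our argument is the compactness-free method of Halpern [7] and of Crandall and Pazy [5], which is traced back to Minty in [10, Sec. 2]. Our midpoint estimate is modeled on the textbook proofs of the projection theorem and of the convergence of projections onto nested convex sets; see [3, Chap. 5] and [8]. What we contribute is their combination into a direct proof, which uses no result from these works.

The remainder of this note has the following structure. Section 2 contains the complete proof, including the existence of $u_\beta$, and then identifies the limit. Section 3 compares the argument with the earlier ones.

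## 2 Existence and convergence of minimizers

We begin with the properties of the data that will be used. The set $V_{\rm ad}$ is closed and convex. For $\omega\in\{\omega_T,\omega_R\}$, the Cauchy–Schwarz inequality gives

$$
\|C_\omega y\|_{L^1(\omega)}\le (T|\omega|)^{1/2}\|y\|_{L^2(Q)},
$$

and the integrands $s\mapsto|(s-U)^-|$ and $s\mapsto(s-L)^+$ are convex and Lipschitz continuous. Since $S$ is affine and continuous, it follows that $G$ and $J-\frac12\|\cdot\|_V^2$ are nonnegative, convex, and continuous, and that $J$ is bounded on bounded sets.

Now set

$$
G_0:=G-\inf_{V_{\rm ad}}G,\qquad F_\beta:=J+\beta G_0,\qquad m(\beta):=\inf_{V_{\rm ad}}F_\beta .
$$

Thus $\inf_{V_{\rm ad}}G_0=0$, whether or not this infimum is attained, and (1.1) is equivalent to minimizing $F_\beta$ over $V_{\rm ad}$. Applying the parallelogram law to $\frac12\|\cdot\|_V^2$ and convexity to the other terms, we obtain for all $u,v\in V_{\rm ad}$ that

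$$
m(\beta)\le F_\beta\Big(\frac{u+v}2\Big)\le\frac12F_\beta(u)+\frac12F_\beta(v)-\frac18\|u-v\|_V^2. \tag{2.1}
$$

By (2.1), every minimizing sequence for $F_\beta$ is a Cauchy sequence, and any two minimizers coincide. As $V_{\rm ad}$ is closed and $F_\beta$ is continuous, this proves well-posedness.

**Theorem 2.1.** *For every $\beta>0$, problem (1.1) has exactly one solution $u_\beta$.*

The same inequality gives the main result. Complete continuity of $S$ is not assumed.

**Theorem 2.2.** *Let $V_{\rm ad}$ be bounded. Then, as $\beta\to\infty$, the whole family $\{u_\beta\}_{\beta>0}$ converges strongly in $V$ to a solution $\bar u\in V_{\rm ad}$ of (1.3).*

*Proof.* Let $M:=\sup_{V_{\rm ad}}J<\infty$. Taking the infimum over $V_{\rm ad}$ in $F_\beta\le M+\beta G_0$ gives

$$
m(\beta)\le M\qquad\text{for all }\beta>0. \tag{2.2}
$$

For $\beta\le\beta'$ we have $F_\beta(u_{\beta'})\le F_{\beta'}(u_{\beta'})=m(\beta')$, so (2.1) with $u=u_\beta$ and $v=u_{\beta'}$ yields

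$$
\|u_\beta-u_{\beta'}\|_V^2\le4\big(m(\beta')-m(\beta)\big). \tag{2.3}
$$

Thus $m$ is nondecreasing and bounded, and hence has a finite limit as $\beta\to\infty$. By (2.3) and the Cauchy criterion, $u_\beta$ converges strongly to some $\bar u\in V_{\rm ad}$. Finally, $J\ge0$ and (2.2) give $0\le G_0(u_\beta)\le M/\beta$. By continuity, $G_0(\bar u)=0$, i.e., $\bar u$ solves (1.3). $\square$

This establishes [2, Thm. 2.3] in full. Since boundedness of $V_{\rm ad}$ served only to obtain (2.2), the proof also applies to unbounded admissible sets and identifies the limit. In particular, it covers the feasible case, for which [2, Prop. 2.4] gives weak subsequential convergence by a separate argument.

**Proposition 2.3.** *Let $V_{\rm ad}$ be possibly unbounded, and assume that (1.3) has a solution. Then, as $\beta\to\infty$, $u_\beta$ converges strongly to the unique minimizer $\bar u$ of $J$ among the solutions of (1.3), and*

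$$
G(u_\beta)-G(\bar u)=o(1/\beta).
$$

*If (1.2) has a feasible point, then $\bar u$ is the unique solution of (1.2).*

*Proof.* Every solution $v$ of (1.3) satisfies $G_0(v)=0$ and therefore

$$
J(u_\beta)+\beta G_0(u_\beta)=m(\beta)\le F_\beta(v)=J(v). \tag{2.4}
$$

So (2.2) holds with $M:=J(v)$, and the preceding proof shows that $u_\beta$ converges strongly to a solution $\bar u$ of (1.3).

Dropping the nonnegative term $\beta G_0(u_\beta)$ in (2.4) and passing to the limit gives $J(\bar u)\le J(v)$. Since $J$ is strictly convex and the solution set of (1.3) is convex, $\bar u$ is the only minimizer of $J$ on this set. Choosing $v=\bar u$ in (2.4) yields

$$
0\le\beta G_0(u_\beta)\le J(\bar u)-J(u_\beta)\to0,
$$

which is the claimed rate.

If (1.2) has a feasible point, then $\min_{V_{\rm ad}}G=0$, and the solutions of (1.3) are exactly the feasible points of (1.2). This gives the last assertion. $\square$

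## 3 Comparison with earlier proofs

We contrast the proof of Theorem 2.2 with the original one and with the two classical arguments for Tikhonov regularization, adapted to (1.1). Nothing in Section 2 depends on this discussion.

### 3.1 Optimality conditions

The proof in [2] passes to the limit in the optimality system of (1.1). It relies on subdifferential calculus, weak limits of controls and multipliers, weak–strong closedness of subdifferentials, Schauder's theorem, and a pointwise case distinction. None of these is needed above.

One step of that proof also requires further justification. Strong convergence is inferred from the continuity of the projection onto $V_{\rm ad}$. The argument of this projection contains a product $\beta_np_n$, where $\beta_n\to\infty$ and only the adjoint variable $p_n$ has been shown to converge. This alone does not suffice. For example, $p_n(x)=n^{-1}\sin(nx)$ converges uniformly, but for $\beta_n=n$ the pointwise projections of $\beta_np_n$ onto $[-1,1]$ have no strongly convergent subsequence in $L^2(0,\pi)$. Theorem 2.2 confirms that the conclusion is nevertheless correct.

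### 3.2 Weak compactness

The usual Tikhonov argument, as in [9, Lem. 2.1], would proceed here in four steps.

1. Extract a weakly convergent sequence $u_{\beta_n}\rightharpoonup\bar u$.
2. Use weak closedness of $V_{\rm ad}$ and weak lower semicontinuity of $G$ to show that $\bar u$ solves (1.3).
3. Compare with $\bar u$ to get $J(u_{\beta_n})\le J(\bar u)$, and use weak lower semicontinuity of both terms of $J$ to deduce $\|u_{\beta_n}\|_V\to\|\bar u\|_V$.
4. Combine weak convergence with convergence of the norms to get strong convergence.

Convergence of the whole family then needs an additional uniqueness argument. In Section 2, the limit is obtained directly in norm. Weak sequential compactness, weak closedness, and weak lower semicontinuity are all replaced by the completeness of $V$.

### 3.3 Monotonicity of the regularization term

The method of [5, 7] also produces a Cauchy family, but it tracks $J(u_\beta)$ instead of the optimal value. For $\beta<\beta'$, one writes a strong convexity inequality at each of the two minimizers and eliminates $G$ by a weighted sum. This gives

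$$
J(u_{\beta'})-J(u_\beta)\ge\frac{\beta'+\beta}{2(\beta'-\beta)}\,\|u_{\beta'}-u_\beta\|_V^2;
$$

compare [9, Lem. 2.2]. One then bounds the quotient from below and $J(u_\beta)$ from above. A further comparison, with an arbitrary admissible control, shows that the limit solves (1.3).

This route is already elementary, and the gain over it is smaller. Our proof needs strong convexity for only one of the two problems, in the form (2.1) that already gives existence. It has no elimination step, and the single bound (2.2) yields both the convergence and the optimality of the limit.

The derivation of (2.3) also uses less structure: the two functionals need only be ordered, whereas the elimination requires proportional penalties. For instance, (2.3) holds with the same proof for the unshifted functionals when the target and risk terms carry separate weights that are increased independently.

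## 4 Conclusions

Strong convergence of $L^1$ dose-penalized controls to a control of least violation follows from the parallelogram law and the convergence of a bounded monotone function. Subtracting the least violation allows feasible and infeasible dose bounds to be treated by the same argument, without compactness of the control-to-state operator.

The proof applies unchanged to any nonempty closed convex admissible set and any nonnegative continuous convex penalty, provided that the set is bounded or the penalty attains its infimum on it. It thus also covers convex control constraints that are not pointwise. Nonlinear state equations remain outside its scope, since (2.1) may then fail.

## References

[1] H. Attouch, Viscosity solutions of minimization problems, *SIAM J. Optim.* 6 (1996), 769–806.

[2] R. C. Barnard and C. Clason, $L^1$ penalization of volumetric dose objectives in optimal control of PDEs, 2016, arXiv:1607.01655.

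[3] H. Brezis, *Functional Analysis, Sobolev Spaces and Partial Differential Equations*, Springer, 2011.

[4] F. E. Browder, Convergence of approximants to fixed points of nonexpansive nonlinear mappings in Banach spaces, *Arch. Rational Mech. Anal.* 24 (1967), 82–90.

[5] M. G. Crandall and A. Pazy, Semi-groups of nonlinear contractions and dissipative sets, *J. Funct. Anal.* 3 (1969), 376–418.

[6] A. V. Fiacco and G. P. McCormick, *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*, Wiley, 1968.

[7] B. Halpern, Fixed points of nonexpanding maps, *Bull. Amer. Math. Soc.* 73 (1967), 957–961.

[8] L. Nguyen, *B4.2 Functional Analysis II: Q1(a)(ii) – 2017*, course slides, University of Oxford, 2020.

[9] Y. Shehu, Strong hierarchical selection for inertial forward–backward at the critical Tikhonov exponent, 2026, arXiv:2611.40145.

[10] A. Sipoş, Abstract strongly convergent variants of the proximal point algorithm, 2021, arXiv:2108.13994.
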